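# ANCHOR: THE APPROXIMATION THRESHOLD OF BUDGETED CIRCUIT EXTRACTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Attribution-based circuit discovery ends with a combinatorial step: choose at most $k$ edges of a computation graph, connected from inputs to outputs, with the largest total score. The GRACE paper shows that solving this problem exactly is NP-hard, and uses a greedy rule with no guarantee. We determine how well the problem can be approximated. For every fixed depth $L$ and every $\varepsilon>0$, our deterministic local search, ANCHOR, recovers a $1/\lceil L/2\rceil-\varepsilon$ fraction of the optimum in polynomial time. For $L\ge3$, no polynomial-time algorithm recovers $1/\lceil L/2\rceil+\varepsilon$, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On fully connected networks the dependence on depth disappears: we achieve ratio $1/2$ at every depth, which is optimal from depth three onward under the same assumptions. The threshold is also $1/2$ for residual graphs and for dense architectures with skip connections. Assuming only $\mathrm P\ne\mathrm{NP}$, we rule out an approximation scheme at depth three, whereas depth two is solvable exactly.

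## 1 INTRODUCTION AND RELATED WORK

Circuit discovery explains a behavior of a neural network by a small subgraph of its computation. A common pipeline first scores every edge by attribution patching (Syed et al., 2024; Hanna et al., 2024) and then assembles high-scoring edges into a circuit. The second step has been carried out by growing a circuit backwards from the logits (Hanna et al., 2024), by completing top edges to paths (He et al., 2026), and by integer programming (Nikankin et al., 2025).

Hanna et al. (2024) suspected that this step is intractable. Theorem 1 of the GRACE paper (Anonymous, 2026) confirms it: by a reduction from Set Cover, finding the heaviest circuit with at most $k$ edges is NP-hard on fully connected networks of depth three. To our knowledge, that is the strongest earlier result on this problem. App. A discusses related problems and the origins of our techniques.

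Exact hardness leaves open how much of the optimal score can be recovered. The backward greedy rule can recover an arbitrarily small fraction (§2.2). At depth $L$, completing the $\lfloor k/L\rfloor$ heaviest edges to paths recovers about $1/L$. Two obstacles stand in the way of locating the threshold between $1/L$ and $1$.

**Roadblock 1: paying for connectivity.** A selected edge needs a route from an input and a route to an output. An optimal circuit may share both routes among many edges. Finding such sharing amounts to finding a small dense subgraph. An algorithm therefore needs a different measure of cost, one that it can optimize and that still bounds the size of the finished circuit.

**Roadblock 2: ruling out sharing.** A tight lower bound needs instances in which almost no two-sided sharing is possible. A gap between very dense and moderately dense subgraphs is not enough. In the negative instances, small subgraphs must be nearly as sparse as forests.

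**Contributions.**

- **Algorithm.** ANCHOR has ratio $1/\lceil L/2\rceil-\varepsilon$ whenever every edge lies on *some* input-output path of length at most $L$. This includes all graphs of depth $L$.
- **Matching hardness.** Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this ratio is optimal for every $L\ge3$ (Theorem 1).
- **Standard architectures.** Under the same assumptions, the threshold is $1/2$ for fully connected networks of any depth at least three (Theorem 2), and for residual and block-dense graphs (Corollary 1).
- **Hardness from $\mathrm P\neq\mathrm{NP}$ alone.** The NP-hardness theorem of GRACE extends to a constant approximation gap, even with one input, one output and scores in $\{0,1\}$ (Theorem 3).

## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 COMPUTATION GRAPHS

**Definition 1 (Computation graph).** *A computation graph is a directed acyclic graph $G=(V,E)$ with no isolated vertices and with parallel edges allowed. Its vertices are neurons. Sources are inputs, sinks are outputs, and the other neurons are hidden.*

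We write $m=|E|$. Let $a(v)$ be the distance from the inputs to $v$, and $b(v)$ the distance from $v$ to the outputs. Lengths count edges.

**Definition 2 (Depth and span).** *The depth of $G$ is the length of its longest path. Its span is $\max_{(u,v)\in E}\,\big(a(u)+1+b(v)\big)$.*

The span is at most the depth, and skip connections can make it much smaller. We consider four classes of graphs.

- A *layered* graph has layers $V_0,\dots,V_L$, with inputs $V_0$, outputs $V_L$, and edges only from one layer to the next.
- A *fully connected* network is a layered graph in which every two neurons in consecutive layers are joined.
- A *block-dense* graph is obtained from a fixed computation graph, its architecture, by replacing each vertex with a nonempty layer and each arc with a complete bipartite graph.
- In a *residual* graph, every hidden neuron has an input as a parent and an output as a child. The transformer graphs of Hanna et al. (2024) have this form, since every head and MLP reads from the embedding and writes to the logits.

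### 2.2 CIRCUIT EXTRACTION

**Definition 3 (Circuit).** *A set $C\subseteq E$ is a circuit if every hidden neuron incident with $C$ has both an entering and a leaving edge in $C$.*

Since $G$ is acyclic, the circuits are exactly the unions of input-output paths, as in Definition 3 of GRACE. We allow the empty circuit.

**Problem 1 (Heaviest circuit; Anonymous, 2026).** *Given $G$, rational weights $w\ge0$ on its edges and an integer budget $k$, find a circuit $C$ with $|C|\le k$ that maximizes $w(C)=\sum_{e\in C}w(e)$.*

We denote the optimum by $\mathrm{OPT}(k)$. An algorithm has *ratio* $\rho$ if it always returns a circuit with at most $k$ edges and weight at least $\rho\,\mathrm{OPT}(k)$.

The backward greedy rule repeatedly adds the heaviest edge entering a neuron already reached, starting from the outputs. It has no positive ratio. To see this, take $k=2$ and two disjoint two-edge paths from one input to one output, weighted $(1,1)$ and $(W,0)$ in forward order. Greedy obtains $2$, however large $W$ is.

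Our tight lower bounds use the following hypothesis. For a regular weighted graph on $n$ vertices, let $A$ be its symmetric, stochastic adjacency matrix, and put $A(S,S')=\sum_{u\in S,v\in S'}A_{uv}$. The problem $\mathrm{SSE}(\eta,\delta)$, with $s=\delta n$, is to distinguish between two cases:

- YES: some set $S$ of $s$ vertices has $A(S,S)\ge(1-\eta)s$.
- NO: every set $S$ of $s$ vertices has $A(S,S)\le\eta s$.

**Small-Set Expansion Hypothesis (SSEH; Raghavendra & Steurer, 2010).** *For every $\eta>0$ there is $\delta>0$ such that $\mathrm{SSE}(\eta,\delta)$ is NP-hard.*

## 3 ANCHOR: PROPOSED METHODOLOGY

### 3.1 ROADBLOCK 1: PAYING FOR CONNECTIVITY

Let $G$ have span at most $L$, where $L\ge3$, and put $h=\lceil L/2\rceil$. ANCHOR searches over arbitrary edge sets and completes one to a circuit at the end. Each edge pays for a short route at one endpoint and tries to share the route at the other.

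**Anchors.** An edge $(u,v)$ is *early* if $a(u)\le h-1$, and *late* otherwise. A late edge satisfies $b(v)\le L-1-h\le h-1$. The *anchor* of an early edge is its head $v$, and the anchor of a late edge is its tail $u$. The other endpoint is the *free end*.

Let $H\subseteq E$, and let $v$ be a hidden neuron that anchors at least one edge of $H$. Its entering edges and its leaving edges are its two *sides*.

- The neuron $v$ is *loose* in $H$ if $H$ has no edge on one of its sides.
- It is *linked* in $H$ if the edges of $H$ anchored at $v$ all lie on one side, and $H$ also has an edge on the other side. We fix one such edge and call it the *link* of $v$.

No other neurons are loose or linked. A linked neuron is the free end of its link, so distinct neurons have distinct links. Let $d(H)$ and $\lambda(H)$ count the loose and the linked neurons, and define

$$z(H)=|H|+d(H),\qquad \kappa(H)=h\,z(H)-\lambda(H).\tag{1}$$

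**Proposition 1 (Completion).** *Every $H\subseteq E$ can be extended in polynomial time to a circuit with at most $\kappa(H)$ edges.*

PROOF. See App. B.1.

**Local search.** Fix an integer $T\ge20$ and let $t=4T^3$. For $\gamma>0$, put

$$F_\gamma(H)=w(H)-\gamma\,z(H)^T.\tag{2}$$

A set $H$ is *$\gamma$-stable* if no change of at most $t$ edges increases $F_\gamma$.

**Algorithm 1: ANCHOR**

1. Replace each $w(e)$ by $\lfloor Tm\,w(e)/w_{\max}\rfloor$, where $w_{\max}$ is the largest weight. If $w_{\max}=0$, return the empty circuit instead.
2. Set $H=E$ and $\gamma=1/(2m^T)$.
3. Apply improving changes of at most $t$ edges until $H$ is $\gamma$-stable.
4. If $\kappa(H)\le k$, return the completion of $H$. Otherwise double $\gamma$ and go to step 3.

The search penalizes $z$, while the stopping test uses $\kappa$. Each link weakens the local optimality bound by one unit, because removing it may make a neuron loose. Each link also saves an edge in the completion, and the two effects cancel. The large exponent in (2) keeps the penalty small relative to $w(H)$, so the last doubling of $\gamma$ loses little weight.

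**Proposition 2 (Guarantee).** *If $k\ge k_0:=9hT^2t^2$, then ANCHOR returns a circuit with at most $k$ edges and weight at least*

$$\frac{1-15/T}{h}\;\mathrm{OPT}\big(\lfloor(1+1/T)k\rfloor\big).$$

*After step 1, it runs in time $m^{O(T^3)}$.*

PROOF. See Apps. B.2–B.4.

### 3.2 ROADBLOCK 2: RULING OUT SHARING

Place a bipartite graph in the middle of a computation graph and give each of its vertices a private route of length $h-1$. A dense subgraph then costs about one unit of budget per middle edge, whereas a forest costs at least $h$. The next statement shows that the two situations are hard to tell apart.

**Proposition 3 (Dense subgraphs versus near-forests).** *Fix $\varepsilon\in(0,1)$ and positive integers $D,M$. There is $\eta>0$ such that, for each fixed $\delta>0$, a randomized polynomial-time reduction maps instances of $\mathrm{SSE}(\eta,\delta)$ to a bipartite graph $B$ and an integer $\sigma\ge n^2$. For large $n$, the following holds with probability at least $0.9$.*

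- *In the YES case, some $2\sigma$ vertices of $B$ induce at least $D\sigma/2$ edges.*
- *In the NO case, every set $U$ of at most $M\sigma$ vertices induces at most $(1+\varepsilon)|U|+20\sigma$ edges.*

PROOF. See App. C.1.

### 3.3 THE THRESHOLD

**Theorem 1.** *Fix an integer $L\ge1$ and $\varepsilon>0$.*

*(i) On graphs of span at most $L$, and hence on graphs of depth at most $L$, Problem 1 has a deterministic polynomial-time algorithm with ratio $1/\lceil L/2\rceil-\varepsilon$. For $L\le2$ it is solvable exactly in polynomial time.*

*(ii) Let $L\ge3$, and assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no polynomial-time algorithm has ratio $1/\lceil L/2\rceil+\varepsilon$, even on layered graphs of depth $L$ with one input, one output and weights in $\{0,1\}$.*

PROOF. See App. B.5 for (i) and App. C.2 for (ii).

## 4 CONSEQUENCES AND REFINEMENTS

We address three further questions.

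- **RQ1: Full connectivity.** What is the threshold on fully connected networks, where NP-hardness was first proved?
- **RQ2: Skip connections.** Does that threshold persist when edges skip layers?
- **RQ3: Weaker assumptions.** What hardness follows from $\mathrm P\ne\mathrm{NP}$ alone?

### 4.1 RQ1: FULL CONNECTIVITY

In a fully connected network, a single input-output path is one edge away from every hidden neuron, on both sides. This removes the dependence on depth. A dynamic program also removes the loss of $\varepsilon$.

**Theorem 2.** *On fully connected networks, Problem 1 has a deterministic polynomial-time algorithm with ratio $1/2$, even when the depth is part of the input. Assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $1/2+\varepsilon$, for any $\varepsilon>0$ and any fixed depth $L\ge3$.*

PROOF. See App. D.1 for the algorithm and App. C.2 for the lower bound.

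### 4.2 RQ2: SKIP CONNECTIONS

**Corollary 1.** *For every $\varepsilon>0$, ratio $1/2-\varepsilon$ is achievable in polynomial time on residual graphs of arbitrary depth, and on block-dense graphs of any fixed architecture. Assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, ratio $1/2+\varepsilon$ is not achievable on residual graphs, nor on block-dense graphs whose architecture is a path of length three.*

PROOF. See Apps. D.2 and C.2.

### 4.3 RQ3: WEAKER ASSUMPTIONS

**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that achieving ratio $1-\varepsilon_0$ is NP-hard on fully connected networks of depth three with one input, one output and weights in $\{0,1\}$.*

PROOF. See App. C.3.

By Theorem 1(i), the depth cannot be lowered unless $\mathrm P=\mathrm{NP}$.

## 5 CONCLUSION

Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximation threshold of budgeted circuit extraction is $1/\lceil L/2\rceil$ at depth $L$. It is $1/2$ on fully connected networks of every depth at least three. The algorithmic guarantees require no complexity assumption.

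**Limitations.** The tight lower bounds are conditional. From $\mathrm P\ne\mathrm{NP}$ alone we obtain only the gap of Theorem 3. The running time of ANCHOR is a polynomial of very high degree, and we report no experiments. As in the theorem of GRACE, the weights are arbitrary and the objective is total attribution score. Our results do not bound the faithfulness of the extracted circuit.

# APPENDIX

## A RELATED WORK

**Complexity of circuit discovery.** Adolfi et al. (2025) and Hadad et al. (2026) study circuits defined by how the network behaves under interventions. In Problem 1 the scores are already given, and all of the difficulty comes from connectivity and the budget. The triple and element layers in App. C.3 follow the Set Cover reduction of Anonymous (2026). We remove its large weights and multiple outputs, and obtain a gap.

**Related optimization problems.** Borradaile et al. (2009) study knapsack problems in which a selected item needs a selected neighbor. A circuit imposes such a requirement in both directions at once. Manurangsi (2018) derives tight factor-two hardness for Densest At-Least-$k$-Subgraph from SSEH, and Laekhanukit et al. (2026) derive it from other hypotheses. Those results concern a ratio of densities. Proposition 3 bounds the number of edges per vertex in the NO case by nearly one, up to an additive term.

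**Techniques.** Searching with an auxiliary objective is the non-oblivious local search of Khanna et al. (1998). Summing test moves against an optimum is standard, for example in Arya et al. (2004). The extension of SSEH soundness to somewhat larger sets appears in Raghavendra et al. (2012), and we reprove the form we need. Cutting a forest into small pieces, pruning a maximal dense set, and counting connected subgraphs by their spanning trees are also standard tools.

## B ANALYSIS OF ANCHOR

### B.1 COMPLETION

We prove Proposition 1. For an early edge $e$, let $P_e$ be a shortest path from the inputs to its free end. For a late edge, let $P_e$ be a shortest path from its free end to the outputs. In both cases $c(e):=1+|P_e|\le h$.

Add $P_e$ for every $e\in H$ that is not a link. For every loose neuron $v$, add a shortest path $R_v$ on its missing side, from the inputs or to the outputs.

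Every hidden anchor now has edges on both sides. So does every hidden free end, either through $P_e$ or because it is linked. So do the interior neurons of the added paths. The result is therefore a circuit.

The free end of a link $e$ is hidden, so omitting $P_e$ saves at least one edge. The circuit thus has at most

$$\sum_{e\in H}c(e)+\sum_{v\text{ loose}}|R_v|-\lambda(H)$$

edges. For each loose $v$, choose an edge $e_v\in H$ anchored at $v$. These edges are distinct. Together, $P_{e_v}$, $e_v$ and $R_v$ form a shortest input-output path through $e_v$, so $c(e_v)+|R_v|\le L\le2h$. The displayed quantity is at most $h|H|+h\,d(H)-\lambda(H)=\kappa(H)$. □

### B.2 AN EXCHANGE LEMMA

**Lemma 1.** *Let $H\subseteq E$.*

*(a) For every circuit $O$, the set $H\cup O$ has a partition into parts $Q$ of at most $t$ edges such that the sets $H_Q=(H\setminus Q)\cup(O\cap Q)$ satisfy*

$$\sum_Q\big(z(H_Q)-z(H)\big)\le|O|-z(H)+\lambda(H)+\frac{2|H\cup O|}{T}.$$

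*(b) The set $H$ has a partition into parts $Q$ of at most $t$ edges such that*

$$\sum_Q\big(z(H\setminus Q)-z(H)\big)\le-z(H)+\frac{3|H|}{T}.$$

PROOF. We give one construction for edge sets $X\subseteq U$. Part (a) uses $(X,U)=(O,H\cup O)$, and part (b) uses $X=U=H$.

**Blocks.** Group the edges of $U$ by anchor. A neuron whose group has between $1$ and $2T-1$ edges is *small*, and its group is one *block*. A neuron with a bigger group is *large*, and we divide its group into $\beta_v$ blocks of between $T$ and $2T-1$ edges. Thus

$$\sum_{v\text{ large}}\beta_v\le|U|/T.\tag{3}$$

**A forest of blocks.** For each small neuron $v$ that is linked in $X$, draw an arc from its block to the block containing its link.

These arcs form no cycle. Suppose the edges of $X$ anchored at $v$ enter $v$. Then its link is an edge $(v,v')$ anchored at $v'$. If $v'$ is linked in $X$ too, its anchored edges in $X$ must also be entering edges. Following arcs from $v$ therefore moves strictly forward in $G$. In the other case it moves strictly backward.

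Each block has at most one outgoing arc, so we obtain a rooted forest. Since links are distinct, a block has at most $2T-1$ children.

**Parts.** While possible, choose a lowest block whose remaining subtree has at least $T$ blocks, and detach that subtree as a part. It has at most $1+(2T-1)(T-1)\le2T^2$ blocks. Each tree left at the end has fewer than $T$ blocks and also becomes a part. Every part has at most $4T^3=t$ edges, and at most $|U|/T$ arcs are cut.

Let $c_v=1$ if the arc of $v$ is cut, and $c_v=0$ otherwise. Let $\chi_v(Y)$ be the indicator that $v$ is loose in $Y$. A neuron without a block is not loose in any subset of $U$, so we may ignore it.

**Proof of (a).** We have $\sum_Q(|H_Q|-|H|)=|O|-|H|$. It remains to bound $\sum_Q(\chi_v(H_Q)-\chi_v(H))$ for each $v$.

1. Suppose $Q$ contains no block of $v$. Then $v$ anchors the same edges in $H_Q$ as in $H$. It can become loose only if it is linked in $H$ and $Q$ contains that link. All such parts together contribute at most $1$ if $v$ is linked in $H$, and at most $0$ otherwise.
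2. Suppose $v$ is small and $Q$ contains its block. Then $v$ anchors the same edges in $H_Q$ as in $O$. No neuron is loose in the circuit $O$. So $v$ can be loose in $H_Q$ only if it is linked in $O$ and that link lies outside $Q$. This part contributes at most $c_v-\chi_v(H)$.
3. Suppose $v$ is large. Between $1$ and $\beta_v$ parts contain its blocks, and together they contribute at most $\beta_v-\chi_v(H)$.

By (3), the sum over all $v$ is at most $\lambda(H)-d(H)+2|U|/T$. This proves (a).

**Proof of (b).** The edge counts contribute $-|H|$. For small $v$, the part containing its block contributes $-\chi_v(H)$. Another part can make $v$ loose only by containing its link, in which case its arc was cut. The total for $v$ is at most $c_v-\chi_v(H)$.

For large $v$, the arguments of cases 1 and 3 give at most $1+\beta_v-\chi_v(H)\le2\beta_v-\chi_v(H)$. The sum over all $v$ is at most $-d(H)+3|H|/T$. □

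### B.3 STABLE SETS ABOVE THE BUDGET

**Lemma 2.** *Let $k\ge k_0$, and let $H$ be $\gamma$-stable with $\kappa(H)>k$. For every circuit $O$ with $|O|\le(1+1/T)k$,*

$$\gamma\,z(H)^T\le\frac{w(H)}{T-4}\qquad\text{and}\qquad w(H)\ge\frac{1-11/T}{h}\,w(O).$$

PROOF. Write $z=z(H)$, $\lambda=\lambda(H)$ and $r=\gamma Tz^{T-1}$. The hypothesis gives

$$k+\lambda<hz,\qquad\text{and hence}\qquad z>9T^2t^2.\tag{4}$$

Changing one edge affects the looseness of its two endpoints only, so it changes $z(\cdot)$ by at most $3$. Let $H'$ differ from $H$ in at most $t$ edges, and put $j=z(H')-z$. Then $|j|\le3t$. For $|Tx|\le1$ we have $(1+x)^T\le\mathrm e^{Tx}\le1+Tx+T^2x^2$. Stability therefore gives

$$w(H')-w(H)\le\gamma\big((z+j)^T-z^T\big)\le r\Big(j+\frac{Tj^2}{z}\Big)\le r\Big(j+\frac1T\Big).\tag{5}$$

Sum (5) over the at most $|H|\le z$ deletions in Lemma 1(b). The left sides sum to $-w(H)$, so $-w(H)\le r(-z+4z/T)$. That is,

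$$rz\le\frac{w(H)}{1-4/T}.\tag{6}$$

Since $\gamma z^T=rz/T$, the first claim follows.

Next, sum (5) over the at most $|H\cup O|$ exchanges in Lemma 1(a):

$$w(O)-w(H)\le r\Big(|O|+\lambda-z+\frac{3|H\cup O|}{T}\Big).$$

By (4), $|O|+\lambda\le(1+1/T)hz$. As $h\ge2$, also $|H\cup O|\le z+(1+1/T)hz\le2hz$. The right side is thus at most $rz\,(h-1+7h/T)$. With (6), this yields

$$w(O)\le h\,w(H)\,\frac{1+7/T}{1-4/T},$$

which implies the second claim. □

### B.4 PROOF OF PROPOSITION 2

Let $O$ be optimal for the original weights and the budget $\lfloor(1+1/T)k\rfloor$. Write $\tilde w$ for the rounded weights, which the algorithm uses in $F_\gamma$. Call each execution of step 3 a *phase*.

**Running time.** The set $E$ is a circuit, so $z(E)=m$ and the first phase starts with $F_\gamma(E)=\tilde w(E)-1/2\ge0$. Suppose a phase with parameter $\gamma$ ends at a set $H^-$ with $\kappa(H^-)>k$. Lemma 2 gives $\gamma\le\tilde w(E)\le Tm^2$, and

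$$F_{2\gamma}(H^-)\ge\Big(1-\frac2{T-4}\Big)\tilde w(H^-)\ge\Big(1-\frac3T\Big)\tilde w(H^-)\ge\frac{1-14/T}{h}\,\tilde w(O).\tag{7}$$

So there are $O(T\log m)$ phases, and within each the objective stays in $[0,Tm^2]$. Every improvement is a positive multiple of $1/(2m^T)$ and can be found in time $m^{O(t)}$. The total time is $m^{O(T^3)}$.

**Weight.** Let $H$ be the final set. If there was only one phase, then $\tilde w(H)\ge\tilde w(E)-1/2$, so $\tilde w(H)=\tilde w(E)$ by integrality. Otherwise let $H^-$ end the preceding phase, with parameter $\gamma$. Then $\tilde w(H)\ge F_{2\gamma}(H)\ge F_{2\gamma}(H^-)$, and (7) applies. In both cases,

$$\tilde w(H)\ge\frac{1-14/T}{h}\,\tilde w(O).$$

In the original units, rounding lowers the weight of $O$ by at most $w_{\max}/T$. Since $k\ge L$, a path through the heaviest edge is feasible, so $w(O)\ge w_{\max}$. Hence $w(H)\ge(1-15/T)\,w(O)/h$. By Proposition 1, the completion contains $H$ and has at most $k$ edges. □

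### B.5 PROOF OF THEOREM 1(i)

For $L\ge3$, choose $T\ge\max(20,15/\varepsilon)$. If $k\ge k_0$, apply Proposition 2. Otherwise $k$ is bounded by a constant, and we enumerate all sets of at most $k$ edges.

For $L\le2$, no edge joins two hidden neurons. A circuit then consists of an independent choice at each hidden neuron, together with any input-output edges. At a hidden neuron, it takes either nothing, or $i\ge1$ entering and $j\ge1$ leaving edges. For given $i,j$, the heaviest edges are best. Dynamic programming over the budget used, which is at most $m$, combines these choices optimally. □

## C HARDNESS OF CIRCUIT EXTRACTION

### C.1 PROOF OF PROPOSITION 3

Set

$$\beta=\frac{\varepsilon}{\mathrm e}\,(8D)^{-1/\varepsilon},\qquad \eta=\frac{\beta}{9(M+1)^2D^2}<\frac14.$$

**Construction.** Given $A$ and $s=\delta n$, let $R=n^2$ and $\sigma=sR$. Each side of $B$ has $R$ copies of every original vertex, for a total of $N=2n^3$ vertices. Join each left copy of $u$ to each right copy of $v$ independently with probability $DA_{uv}/R$. For large $n$ these are valid probabilities, and they can be sampled with exponentially small total error.

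Every vertex has expected degree $D$. Let $\pi(U)$ be the expected number of edges induced by a vertex set $U$.

**YES case.** The $2\sigma$ copies of the vertices of $S$ induce $DR\,A(S,S)\ge3D\sigma/4$ edges in expectation. The variance is at most the mean. By Chebyshev's inequality, they induce at least $D\sigma/2$ edges with probability $1-o(1)$.

**NO case, step 1: small sets have few expected edges.** Let $S,S'$ be sets of $s\ge2$ original vertices. Divide each into three possibly empty pieces of size at most $s/2$. Any two pieces lie in a common set of size $s$, so $A(S,S')\le9\eta s$.

Now let $U\subseteq V(B)$ have $|U|\le(M+1)\sigma$. Let $f_u$ and $g_u$ be the fractions of the left and right copies of $u$ that lie in $U$. The vectors $f/(M+1)$ and $g/(M+1)$ have entries in $[0,1]$ summing to at most $s$. Each is therefore dominated by a convex combination of indicators of $s$-element sets. It follows that

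$$\pi(U)=DR\,f^{\top}Ag\le9(M+1)^2\eta D\sigma=\beta\sigma/D.\tag{8}$$

**Step 2: an exceptional set.** Let $X\subseteq V(B)$ be inclusion-maximal subject to $|X|\le\sigma/D$ and $\pi(X)\ge\beta|X|$. The empty set meets both conditions, so $X$ exists. It does not depend on the random edges. We claim that

$$\pi(U)<\beta|U|\quad\text{whenever }U\cap X=\emptyset\text{ and }1\le|U|\le M\sigma.\tag{9}$$

Otherwise $\pi(X\cup U)\ge\beta|X\cup U|$. Then (8) gives $|X\cup U|\le\sigma/D$, contradicting maximality.

The expected number of edges meeting $X$ is at most $\sigma$. By Markov's inequality, there are at most $20\sigma$ of them with probability at least $0.95$.

**Step 3: connected sets outside $X$.** Call $U$ *bad* if it avoids $X$, has size $u\le M\sigma$, and induces a connected graph with more than $(1+\varepsilon)u$ edges. A bad set contains a spanning tree and $q=\lfloor\varepsilon u\rfloor+2$ further edges.

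There are at most $4^u$ rooted plane trees on $u$ vertices. For each, the expected number of embeddings in $B$ is at most $ND^{u-1}$, since the edge probabilities at every vertex sum to $D$. Conditional on a given tree spanning $U$ being present, $q$ further edges appear in $U$ with probability at most $\pi(U)^q/q!$. Thus a bad set of size $u$ exists with probability at most

$$N(4D)^u\max_{U}\frac{\pi(U)^q}{q!},\tag{10}$$

where $U$ ranges over the $u$-element sets avoiding $X$.

First let $u>2\log_2N$. By (9), $q\ge\varepsilon u$ and $q!\ge(q/\mathrm e)^q$,

$$\frac{\pi(U)^q}{q!}\le\Big(\frac{\mathrm e\beta}{\varepsilon}\Big)^q\le(8D)^{-u}.$$

So (10) is at most $N2^{-u}$, and these terms sum to at most $2/N$.

Now let $u\le2\log_2N$. Every edge probability is at most $D/n^2$, so $\pi(U)\le\pi_0:=4D(\log_2N)^2/n^2$. For large $n$ we have $\pi_0\le(4D)^{-1/\varepsilon}$, and hence

$$(4D)^u\,\pi_0^{\lfloor\varepsilon u\rfloor}\le(4D)^{1/\varepsilon}.$$

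So (10) is at most $N(4D)^{1/\varepsilon}\pi_0^2$, and these terms sum to $O(\log^5n/n)$.

With probability at least $0.95-o(1)$, therefore, no set is bad and at most $20\sigma$ edges meet $X$. In that event, take any $U$ with $|U|\le M\sigma$. Each component of $B[U\setminus X]$ has at most $1+\varepsilon$ edges per vertex. Hence $U$ induces at most $(1+\varepsilon)|U|+20\sigma$ edges. □

### C.2 THE TIGHT LOWER BOUNDS

We first prove Theorem 1(ii). We may assume $\varepsilon<1$. Let $h=\lceil L/2\rceil\ge2$, choose an even integer $D>96/\varepsilon$, and put $M=D/2+2h$. Take $\eta$ from Proposition 3 and the corresponding $\delta$ from SSEH. Apply the reduction, and delete the isolated vertices of $B$.

**Construction.**

1. Direct the edges of $B$ from left to right and give them weight $1$. All other edges have weight $0$.
2. Join a single input to each left vertex by a private path of length $h-1$.
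3. Join each right vertex to a common final neuron by a private path of length $h-1$.
4. If $L$ is odd, this final neuron is the output. If $L$ is even, append one more edge, leading to the output.

The graph is layered and has depth $L$. The budget is $k=M\sigma$.

**YES case.** Take $D\sigma/2$ edges on at most $2\sigma$ vertices of $B$, and add the routes of their endpoints. This circuit has at most $D\sigma/2+2(h-1)\sigma+1\le k$ edges and weight $D\sigma/2$.

**NO case.** Suppose a feasible circuit uses $W$ edges of $B$, with endpoint set $U$. It contains the private path of every vertex in $U$, so

$$W+(h-1)|U|\le k.\tag{11}$$

In particular $|U|\le M\sigma$, and so $W\le(1+\varepsilon)|U|+20\sigma$. Combining the two inequalities,

$$hW=W+(h-1)W\le(1+\varepsilon)k+20h\sigma.$$

Therefore

$$\frac{W}{D\sigma/2}\le\frac{1+\varepsilon}{h}+\frac{48}{D}<\frac1h+\varepsilon.$$

An algorithm with ratio $1/h+\varepsilon$ would decide $\mathrm{SSE}(\eta,\delta)$ with probability at least $0.9$. Under SSEH, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

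**Fully connected networks.** For any fixed depth $L\ge3$, use the depth-three construction with $h=2$. Add all missing left-to-right edges with weight $0$, and append a path of $L-3$ edges of weight $0$. The YES circuit has at most $D\sigma/2+2\sigma+L-3\le k$ edges for large $n$.

Each left vertex of $U$ still needs an entering edge, and each right vertex a leaving edge. These edges are distinct and have weight $0$. So (11) holds with $h=2$, and the NO analysis is unchanged. This proves the lower bound in Theorem 2 and the block-dense lower bound in Corollary 1.

**Residual graphs.** In the depth-three construction, add edges of weight $0$ from the input to every right vertex and from every left vertex to the output. The graph is now residual, and (11) holds for the same reason. □

### C.3 PROOF OF THEOREM 3

We use the gap theorem of Petrank (1994) for three-dimensional matching. There is $\xi>0$ such that, given a family of triples on $3q$ elements, it is NP-hard to distinguish whether the family contains $q$ disjoint triples or every subfamily of disjoint triples has size at most $(1-\xi)q$.

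**Construction.** The four layers consist of one input, the triples, the elements, and one output. Consecutive layers are fully connected. An edge has weight $1$ if it joins a triple to one of its elements, or if it enters the output. All other edges have weight $0$. The budget is $7q$.

**YES case.** A perfect matching gives a circuit with $q+3q+3q$ edges and weight $6q$.

**NO case.** Suppose a feasible circuit of weight $W$ uses $\tau$ triples and $y$ middle edges of weight $0$. Each used triple needs an entering edge of weight $0$, so

$$W\le7q-\tau-y.$$

Choose a maximal disjoint subfamily of the used triples, of size $\rho\le(1-\xi)q$. Every other used triple meets it. The used triples therefore cover at most $3\rho+2(\tau-\rho)=2\tau+\rho$ elements, and at most $y$ further elements occur in the circuit. Counting the edges of weight $1$ gives

$$W\le3\tau+(2\tau+\rho+y)\le5(\tau+y)+(1-\xi)q.$$

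Adding five times the first bound to the second yields $6W\le(36-\xi)q$, that is, $W\le(1-\xi/36)\cdot6q$. Any $\varepsilon_0<\xi/36$ suffices. □

## D DENSE ARCHITECTURES

### D.1 THE ALGORITHM OF THEOREM 2

Let the layers be $V_0,\dots,V_L$. If $k<L$, only the empty circuit is feasible, so assume $L\le k\le m$. Call a neuron odd or even according to its layer. Every edge has exactly one odd endpoint. Thus the sets $E_v$ of edges incident with the odd neurons $v$ partition $E$.

**Plans.** A *plan* is a pair $(K,S)$ in which $K$ is a union of two input-output paths, possibly equal, and $S\subseteq E\setminus K$. A hidden neuron is *deficient* if $K\cup S$ has edges on exactly one of its sides. The weight of the plan is $w(K\cup S)$, and its *price* is

$$|K|+2|S|+\#\{\text{odd deficient neurons}\}.$$

A plan extends to a circuit whose size is at most its price. Indeed, repair each deficient neuron with one edge to or from a neuron of $K$ in the adjacent layer. This creates no new deficiency. Each even deficient neuron is the even endpoint of an edge in $S$, so there are at most $|S|$ of them.

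The algorithm finds a heaviest plan of price at most $k$ and extends it.

**Finding the best plan.** Process the odd layers in order. The state records the price so far and the two neurons at which the paths of $K$ meet the preceding even layer.

At an odd layer $V_i$, enumerate the at most $m^4$ choices of path edges incident with $V_i$ that continue from this state. Once they are fixed, the added price and weight are sums of separate terms, one for each $v\in V_i$. The price at $v$ depends only on how many entering and leaving edges of $E_v\setminus K$ are selected. For given numbers, the heaviest edges are best. A knapsack recursion over the neurons of $V_i$, with integer prices at most $k$, gives the best transition of each price.

The number of states and the work per transition are polynomial in $m$, with exponents independent of $L$.

**A plan with half the optimum.** Let $O$ be a nonempty optimal circuit. Let $K\subseteq O$ be the union of paths through its two heaviest edges, or through its only edge. If $K=O$, the plan $(K,\emptyset)$ is optimal. Otherwise put $R=|O\setminus K|>0$. Every edge of $O\setminus K$ has weight at most $w(K)/2$.

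Sort the nonempty groups $(O\setminus K)\cap E_v$ by nonincreasing average weight. Let $S_0$ be the union of the longest prefix with at most $R/2$ edges, and put $x=R/2-|S_0|$. The next group has more than $x$ edges. If $\mu$ is its average weight, the ordering gives

$$w(S_0)+\mu x\ge\tfrac12\,w(O\setminus K).$$

Form $S$ by adding to $S_0$ the $j=\max(0,\lceil x\rceil-1)$ heaviest edges of that group.

An odd neuron whose group lies in $S_0$ keeps all of its edges from $O$, so it is not deficient. An odd neuron with no edge in $S$ is either on $K$ or untouched. So at most one odd neuron is deficient, and only when $j\ge1$. In that case $2j+1\le2x$, because $2x$ is an integer. In either case the price is at most

$$|K|+2|S_0|+2x=|O|\le k.$$

Finally, $j\ge x-1$ and $\mu\le w(K)/2$, so

$$w(K\cup S)\ge w(K)+\tfrac12\,w(O\setminus K)-\mu\ge\tfrac12\,w(O).\qquad\square$$

### D.2 THE ALGORITHMS OF COROLLARY 1

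A residual graph has span at most three, so Theorem 1(i) applies directly.

Let $G$ be block-dense, with $\alpha$ arcs in its architecture. Choose one representative neuron in each layer. The $\alpha$ edges between representatives form a circuit $K$.

Form $G'$ by splitting each hidden representative into a new input, which keeps its leaving edges, and a new output, which keeps its entering edges. Then $G'$ is residual. Every circuit of $G$ is a circuit of $G'$. Conversely, if $C$ is a circuit of $G'$, then $C\cup K$ is a circuit of $G$.

Choose $T\ge\max(20,15/\varepsilon)$, and let $k_0$ be as in Proposition 2 with $h=2$. If $k<k_0+(T+1)\alpha$, solve the problem by enumeration. Otherwise run ANCHOR on $G'$ with $L=3$ and budget $k-\alpha$, and add $K$ to its output.

Here $k-\alpha\ge k_0$ and $(1+1/T)(k-\alpha)\ge k$. By Proposition 2, the result is a circuit of $G$ with at most $k$ edges and weight at least $(1/2-\varepsilon)\,\mathrm{OPT}(k)$. □
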